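\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\MLR}{\mathsf{MLR}}
\newcommand{\SR}{\mathsf{SR}}
\newcommand{\CR}{\mathsf{CR}}
\newcommand{\Ra}{\mathsf{R}}
\newcommand{\SL}{\mathsf{SLLN}}
\newcommand{\Ko}{\mathsf{K}}

\title{The Strong Law of Large Numbers for Individual Sequences\\ and the Solovay Degree of the First Absolute Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how random a binary sequence must be for the classical limit theorems to hold for all samples computed from it. Let $F$ be a computable nondegenerate distribution with finite first absolute moment $m(F)$. Let $\SL(F)$ be the class of weakly random sequences at which every almost everywhere computable i.i.d.\ sample from $F$ obeys the strong law of large numbers. For two such distributions, we prove that $\SL(F)\subseteq\SL(G)$ if and only if $m(G)$ is Solovay reducible to $m(F)$. The strong law thus defines a different randomness notion for each Solovay degree of left-r.e.\ reals. This notion is Schnorr randomness exactly when $m(F)$ is computable, and it is always strictly weaker than Martin-L\"of randomness. It does not change if stationary ergodic samples are allowed. By contrast, if $F$ has finite variance, computable or not, then the almost sure central limit theorem and the law of the iterated logarithm each characterize Schnorr randomness. Finally, consider Kolmogorov's strong law for independent variables with prescribed computable variances $v_k>0$, where $\sum v_k/k^2<\infty$. It characterizes Martin-L\"of randomness exactly when this sum is Martin-L\"of random, and Schnorr randomness exactly when the sum is computable. This answers a question of Vuerinckx and Moreau.
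\end{abstract}

\section{Introduction}

Probability theory describes the running sum of a random sample by three laws: the strong law of large numbers (SLLN), the law of the iterated logarithm (LIL) and the central limit theorem (CLT). These laws depend only on the distribution of the sample. It does not matter how the sample was produced from the underlying coin tosses.

Algorithmic information theory asks whether one particular sequence of tosses is random, and has long used these laws to judge proposed answers. Ville \cite{Ville} objected to von Mises' definition because it admits sequences that violate the LIL. Vuerinckx and Moreau \cite{VM} treat an individual sequence as a source from which samples are computed, and prove two forms of the CLT for Martin-L\"of random and Schnorr random sources. One of their tools is Kolmogorov's SLLN under two effectivity assumptions: the means converge effectively, and the variance series has a computable sum. They leave open whether these assumptions are required. Behind this lies a general question. Given a law and a distribution, which sources make the law hold for \emph{every} sample computed from them?

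The closest earlier results give one of two answers. Extending work of Schnorr \cite{Schnorr}, G\'acs, Hoyrup and Rojas \cite{GHR} characterized Schnorr randomness by the ergodic theorem for bounded observables in computable mixing systems. Schnorr randomness also suffices for ergodic systems and $L^1$-computable observables (see \cite{AGT,Rute}). Martin-L\"of randomness is the answer for lower semicomputable observables in ergodic systems \cite{BDHMS,FGMN}, and for computable observables in nonergodic systems \cite{FT}. These results do not identify the randomness needed for Kolmogorov's i.i.d.\ strong law, in which the variables are computable and are only assumed to be integrable.

We show that this case has infinitely many answers, and we classify them. Throughout, distributions are computable, nondegenerate and integrable. Samples are computed by algorithms that halt almost everywhere, and sources are taken to be weakly random so that these algorithms halt on them.

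\begin{itemize}
\item The sources that obey the SLLN for $F$ form a class $\Ra(\alpha)$ that depends only on the Solovay degree of $\alpha=\int|t|\,dF(t)$. The same sources obey Birkhoff's theorem for all stationary ergodic samples with marginal $F$ (Theorem \ref{main}).
\item We have $\Ra(\alpha)\subseteq\Ra(\beta)$ if and only if $\beta$ is Solovay reducible to $\alpha$. The least degree gives Schnorr randomness, and every other degree excludes some computably random sequence. The greatest degree gives the sequences all of whose proper factors are Martin-L\"of random, which is strictly weaker than Martin-L\"of randomness (Theorem \ref{structure}).
\item For independent, everywhere defined variables with given variances $v_k>0$ and $\sum v_k/k^2<\infty$, the SLLN characterizes Martin-L\"of randomness exactly when the sum is Martin-L\"of random. It characterizes Schnorr randomness exactly when the sum is computable (Theorem \ref{variance}).
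\item If $F$ has finite variance, the almost sure CLT and the LIL each characterize Schnorr randomness, whatever the degree of the variance (Theorem \ref{clt}).
\end{itemize}

Once all distributions are admitted, the roles in Ville's objection are therefore reversed. Schnorr random sequences always obey the i.i.d.\ LIL, and it is the strong law that rejects some of them. A precedent for the third result is the theorem that a computable $f$ is a Solovay function exactly when $\sum 2^{-f(n)}$ is finite and Martin-L\"of random \cite{BDMN}. Other borrowed ideas are credited where they are used.

Section \ref{slln_section} treats the strong law, and Section \ref{clt_section} the other two laws.

\section{Preliminaries}

For background, see Downey and Hirschfeldt \cite{DH}.

\medskip
\textbf{Notation and measure theory.} We write $\mu$ for the fair coin-tossing measure on $2^\N$, $\E$ for the corresponding expectation, and $[\tau]$ for the cylinder of a string $\tau$. A \emph{variable} is a partial computable function $2^\N\to\R$ whose domain has measure $1$. An \emph{event} is an effectively open set $A$, given together with a disjoint effectively open set $A^c$ such that $\mu(A)+\mu(A^c)=1$. Measures of events and expectations of bounded variables are computable. Sequences of numbers, variables and events are understood to be uniformly computable.

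A sequence $\omega\in2^\N$ is \emph{weakly random} if it lies in every effectively open set of measure $1$. At such an $\omega$, every variable is defined and every event is decided. Variables that agree almost everywhere agree at $\omega$, by continuity.

Given a variable $Z$ and an open interval, we can compute a point $s$ of the interval with $\mu(Z=s)=0$ \cite[Lemma 3.15]{GHR}. Then $\{Z>s\}$ is an event. We call such an $s$ a \emph{threshold} for $Z$.

A distribution $F$ on $\R$ is \emph{computable} if it is the law of a variable. It is \emph{admissible} if, in addition, it is not a point mass and $m(F)=\int|t|\,dF(t)<\infty$. An \emph{$F$-sample} is a sequence of independent variables with law $F$. A \emph{coin} is a sample from the uniform distribution on $\{0,1\}$. One coin can be split into infinitely many independent coins.

\medskip
\textbf{Computability theory.} A nonnegative real is \emph{left-r.e.}\ if it is the sum of a computable series with nonnegative terms. For such reals $\alpha=\sum a_l$ and $\beta=\sum b_i$, \emph{Solovay reducibility} $\beta\le_S\alpha$ means that for some constant $c$ and some computable function $g$,
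\begin{equation}\label{solovay}
\sum_{i>g(k)}b_i\le c\sum_{l>k}a_l+2^{-k}\qquad\text{for all }k.
\end{equation}
This does not depend on the chosen series. If all $a_l$ are positive, the term $2^{-k}$ can be dropped after changing $c$ and $g$.

We use the following facts \cite[Chapter 9]{DH}, \cite{BS}. If $b_i=O(a_i)$, then $\beta\le_S\alpha$. The degree of $\alpha+\beta$ is the least upper bound of the degrees of $\alpha$ and $\beta$. The computable reals form the least degree, and the Martin-L\"of random left-r.e.\ reals form the greatest degree \cite{KS}. The degrees are dense and are not linearly ordered.

Every degree contains a sum $\sum p_k\le1/2$ of positive dyadic rationals. Put mass $2^{-k-1}p_k$ at each of $\pm2^k$, and the remaining mass at $0$. This gives an admissible $F$ with mean $0$ and $m(F)=\sum p_k$. Conversely, $m(F)$ is left-r.e.\ for every admissible $F$.

\medskip
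\textbf{Algorithmic randomness.} Let $\MLR\subseteq\CR\subseteq\SR$ be the classes of Martin-L\"of random, computably random and Schnorr random sequences. All of these are weakly random. We have $\omega\in\MLR$ if and only if $\omega$ lies in only finitely many terms of every uniformly effectively open sequence $(A_k)$ with $\sum\mu(A_k)<\infty$. Requiring the sum to be computable characterizes $\SR$. We have $\omega\in\CR$ if and only if every computable positive rational-valued martingale is bounded along $\omega$. We fix a Martin-L\"of test $(U_n)$ such that every Martin-L\"of test $(V_n)$ satisfies $V_{n+d}\subseteq U_n$ for some $d$ and all $n$.

\section{The strong law of large numbers}\label{slln_section}

\subsection{Main theorem and proof}

For admissible $F$, let $\SL(F)$ be the class of weakly random $\omega$ such that
\begin{equation}\label{law}
\frac{X_1(\omega)+\dots+X_n(\omega)}{n}\to\E X_1
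\end{equation}
for every $F$-sample $(X_k)$. We will describe this class by tests made of independent events.

\begin{definition}
An \emph{independent test} is a sequence $(A_k)$ of independent events whose \emph{weight} $\sum\mu(A_k)$ is finite. A sequence \emph{fails} the test if it lies in infinitely many $A_k$, and \emph{passes} it otherwise. The test is \emph{free} if it has a \emph{spare coin}, that is, a coin independent of the whole sequence $(A_k)$. For left-r.e.\ $\alpha$, let $\Ra(\alpha)$ be the class of weakly random sequences that pass every free test of weight $\le_S\alpha$.
\end{definition}

We need three lemmas, which are proved at the end of this subsection. The first is a variant of a construction of Schnorr \cite{Schnorr}; see also \cite[Proposition 3.34]{GHR}.

\begin{lemma}\label{schnorr}
Let $p_k\in(0,1)$ be dyadic rationals with finite sum. Every $\omega\notin\SR$ fails a free test of clopen sets with $\mu(A_k)=p_k$.
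\end{lemma}

Taking $p_k=2^{-k}$, we obtain
\begin{equation}\label{sandwich}
\MLR\subseteq\Ra(\alpha)\subseteq\SR,\qquad\text{and }\Ra(\alpha)=\SR\text{ if $\alpha$ is computable.}
\end{equation}

The second lemma shows that free tests detect every failure of the ergodic theorem, even though the variables may be strongly dependent.

\begin{lemma}\label{ergodic}
Let $(X_k)$ be a stationary ergodic sequence of integrable variables with $\E|X_1|\le_S\alpha$. Then \eqref{law} holds at every $\omega\in\Ra(\alpha)$.
\end{lemma}

The third lemma turns a failed test into a sample with prescribed bad behavior.

\begin{lemma}\label{realize}
Let $F$ be admissible, and let $J_1,J_2,\dots$ be computably given disjoint finite subsets of $\N$. Let $E_j\subseteq\R^{J_j}$ be computably given finite Boolean combinations of conditions $y_k>t$, where each $t$ is computable and is not an atom of $F$. Suppose that the probabilities $p_j=F^{J_j}(E_j)$ lie in $(0,1)$ and have finite sum $\beta$. If $\omega$ is weakly random and $\omega\notin\Ra(\beta)$, then there is an $F$-sample $(X_k)$, independent of some coin, such that $(X_k(\omega))_{k\in J_j}\in E_j$ for infinitely many $j$.
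\end{lemma}

We first show how these lemmas apply. Fix an admissible $F$ and put $\alpha=m(F)$. Lemma \ref{ergodic} gives $\Ra(\alpha)\subseteq\SL(F)$.

For the converse, let $X$ have law $F$ and write $q(t)=\mu(|X|>t)$. Since $F$ is not a point mass, $X$ has a threshold $u>\E X$ with $\theta=\mu(X>u)\in(0,1)$. Take thresholds $t_j\in(2^j,2^{j+1})$ for $|X|$, and set
\[
J_j=(2^j,2^{j+1}]\cap\N,\qquad E_j=\Big\{\max_{k\in J_j}|y_k|>t_j\Big\}\cup\Big\{\min_{k\in J_j}y_k>u\Big\}.
\]
Then $0<p_j\le2^jq(2^j)+\theta^{2^j}$, and this bound is summable. After discarding finitely many $j$, the bound is less than $1$, and
\[
p_j\ge1-\big(1-q(2^{j+1})\big)^{2^j}\ge2^{j-1}q(2^{j+1})\ge\frac14\int_{2^{j+1}}^{2^{j+2}}q(t)\,dt.
\]
These integrals are expectations of bounded variables, so they are uniformly computable. Their sum differs from $\alpha$ by a computable real. Hence $\alpha\le_S\sum p_j$.

If $\omega\notin\Ra(\alpha)$ is weakly random, Lemma \ref{realize} now gives an $F$-sample whose values at $\omega$ lie in infinitely many $E_j$. This sample violates \eqref{law}. Indeed, \eqref{law} implies that $X_k(\omega)/k\to0$ and that the average over $J_j$ tends to $\E X<u$. We have proved the following.

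\begin{theorem}\label{main}
Let $F$ be admissible and let $\alpha=m(F)$. For weakly random $\omega$, the following are equivalent.
\begin{enumerate}[noitemsep]
\item The law \eqref{law} holds for every $F$-sample.
\item The law \eqref{law} holds for every stationary ergodic sequence of integrable variables with $\E|X_1|\le_S\alpha$.
\item $\omega\in\Ra(\alpha)$.
\end{enumerate}
\end{theorem}

It remains to prove the lemmas. We use two elementary devices.

\medskip
\textbf{The extension step.} Let $\cQ$ be a finite clopen partition of $2^\N$, let $p\in(0,1)$ be dyadic, and let $G$ be a clopen set with $\mu(G\cap D)\le p\,\mu(D)$ for all $D\in\cQ$. A clopen set has clopen subsets of every smaller dyadic measure. So we can compute a clopen $A\supseteq G$ with $\mu(A\cap D)=p\,\mu(D)$ for all $D\in\cQ$. We can then compute a clopen $Y$ that halves every $D\cap A$ and every $D\setminus A$, and refine $\cQ$ by $A$ and $Y$. When this step is iterated, all the sets $A$ and $Y$ are independent, and the sets $Y$ form a spare coin.

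\medskip
The second device is a version of the description of Solovay reducibility by splitting series \cite{BS}.

\begin{lemma}\label{schedule}
Let $b_i,p_k$ be positive dyadic rationals with finite sums and $\sum b_i\le_S\sum p_k$. There are an integer $c$ and a computable array of dyadic rationals $m_{ik}\ge0$ such that
\[
\sum_km_{ik}=b_i,\qquad\sum_im_{ik}\le c\,p_k.
\]
Each row and each column has finitely many nonzero entries, and the list of these entries can be computed.
\end{lemma}

\begin{proof}
By \eqref{solovay}, there are an integer $c$ and an increasing computable $g$ with $g(0)=0$ such that $\sum_{i>g(k)}b_i<c\sum_{l>k}p_l$ for all $k\ge0$. Regard $b_i$ as the size of a job and $cp_k$ as the capacity of slot $k$. In slot $k$, do as much as possible of the unfinished jobs $i\le g(k)$, in increasing order of $i$. Let $m_{ik}$ be the amount of job $i$ done in slot $k$.

If some job is never finished, then all but finitely many slots are full. Let $k$ be the last slot that is not full, or $0$ if there is none. All jobs $i\le g(k)$ are finished by then. So the later slots are filled by jobs $i>g(k)$, contradicting the choice of $c$ and $g$.
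\end{proof}

\begin{proof}[Proof of Lemma \ref{schnorr}]
Take a Schnorr test that covers $\omega$, write each level as a disjoint union of cylinders, and list all these cylinders. The sum of their measures is computable, and $\omega$ lies in infinitely many terms of the list. Discard a finite initial part and group the rest into consecutive finite unions $G_k$ with
\[
\mu(G_k)\le p_k\prod_{i<k}\tfrac12\min(p_i,1-p_i).
\]
Starting from the trivial partition, apply the extension step to $(G_1,p_1),(G_2,p_2),\dots$. This is possible because the product is a lower bound for the measure of each cell after $k-1$ steps.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ergodic}]
Let $\omega\in\Ra(\alpha)$. By \eqref{sandwich}, $\omega$ is Schnorr random.

\emph{Reduction to a transformation.} The law $\nu$ of $(X_k)$ is a computable measure on $\R^\N$. If $\nu$ has an atom, then by ergodicity it is carried by one periodic orbit of the shift. By continuity, $(X_k(\omega))$ lies in the support of $\nu$, and \eqref{law} follows.

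Otherwise we use the fact that every atomless computable probability space is isomorphic to $(2^\N,\mu)$ through almost everywhere computable measure-preserving maps \cite[Theorem 3.19]{GHR}. It gives $X_k=f\circ T^{k-1}\circ\pi$, where $f$ is a variable, $\pi$ and $T$ are almost everywhere computable maps preserving $\mu$, and $T$ is ergodic. The map $\pi$ preserves weak randomness, and free tests pull back under $\pi$ to free tests of the same weight. Hence $\pi(\omega)\in\Ra(\alpha)$, and we may assume that $X_k=f\circ T^{k-1}$.

Write $\Av_nh=\frac1n\sum_{j=0}^{n-1}h\circ T^j$. Recall the maximal ergodic inequality
\[
\mu\Big(\sup_n\Av_n|h|>\eta\Big)\le\|h\|_1/\eta.
\]

\emph{Bounded variables.} This case is known \cite{AGT,Rute}, but we need the estimate behind it. Let $h$ be a variable with $|h|\le L$, and let $\eta,\delta>0$ be rational. By the mean ergodic theorem, a search finds $R$ with $\|\Av_Rh-\E h\|_1<\eta\delta$. Since $|\Av_nh-\Av_n\Av_Rh|\le2RL/n$, the maximal inequality gives
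\begin{equation}\label{effective}
\mu\Big(\sup_{n\ge N}|\Av_nh-\E h|>2\eta\Big)\le\delta\qquad\text{for }N\ge2RL/\eta.
\end{equation}
Choose such numbers $N_1<N_2<\cdots$ for $\delta=2^{-k}$. Consider the events that $\max_{N_k\le n\le N_{k+1}}|\Av_nh-\E h|$ exceeds a threshold in $(2\eta,3\eta)$. Their measures have a computable sum, so $\omega$ lies in only finitely many of them. Thus $\Av_nh(\omega)\to\E h$.

\emph{The unbounded part.} Fix a rational $\varepsilon\in(0,1)$, and an integer $l$ such that $h=(|f|-l)^+$ has $\E h<\varepsilon/2$. By the bounded case, applied to $f$ clipped to $[-l,l]$, it is enough to prove that
\begin{equation}\label{goal}
\limsup_n\Av_nh(\omega)\le5\varepsilon.
\end{equation}
The idea is that a deviation at a late time is almost invariant under $T$, and hence almost independent of any partition built earlier.

We construct integers $N_k$ and clopen partitions $\cQ_k$, and put $h_k=\min(h,2^kN_k)$. Start with $N_3=1$ and trivial partitions $\cQ_2,\cQ_3$. The remaining objects are defined in the order $N_4,N_5,\cQ_4,N_6,\cQ_5,N_7,\dots$. Using \eqref{effective} and the mean ergodic theorem, compute $N_k>N_{k-1}$ such that
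\begin{equation}\label{choice}
\mu\Big(\sup_{n\ge N_k}\Av_nh_{k-1}>\varepsilon\Big)\le2^{-k},\qquad
\|\Av_{N_k}1_D-\mu(D)\|_1<2^{-k}\mu(D)\quad(D\in\cQ_{k-2}).
\end{equation}
Once $N_{k+1}$ is known, define
\[
H_k=\Big\{\max_{N_k\le n\le N_{k+1}}\Av_nh>s_k\Big\},\qquad
H_k^+=\Big\{\max_{N_k\le n\le2N_{k+1}}\Av_nh>2\varepsilon\Big\},
\]
where $s_k\in(4\varepsilon,5\varepsilon)$ is a threshold. By Markov's inequality, outside a set of measure at most $2^{-k}$ we have $h\circ T^j=h_{k+1}\circ T^j$ for all $j<2N_{k+1}$. Writing $h_{k+1}=h_{k-1}+(h_{k+1}-h_{k-1})$ and using \eqref{choice} and the maximal inequality, we get
\[
\mu(H_k^+)\le e_k+2\cdot2^{-k},\qquad\text{where }e_k=\E(h_{k+1}-h_{k-1})/\varepsilon<1/2.
\]
Since $h\ge0$, we have $T^{-i}H_k\subseteq H_k^+$ almost surely for $0\le i<N_k$. Therefore, for $D\in\cQ_{k-2}$,
\[
\mu(H_k\cap D)=\frac1{N_k}\sum_{i=0}^{N_k-1}\mu(T^{-i}H_k\cap T^{-i}D)\le\int_{H_k^+}\Av_{N_k}1_D\,d\mu\le(e_k+3\cdot2^{-k})\,\mu(D).
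\]
Choose a dyadic $p_k$ between $e_k+3\cdot2^{-k}$ and $e_k+4\cdot2^{-k}$. Note that $p_k<1$. Choose a clopen $G_k\subseteq H_k$ with $\mu(H_k\setminus G_k)<2^{-k}$. The extension step for $\cQ_{k-2}$, $G_k$ and $p_k$ produces a set $A_k\supseteq G_k$ and a refined partition, which we take as $\cQ_k$.

The sets $A_k$ with $k$ even form a free test, and so do those with $k$ odd. The series $\sum_{k\ge4}e_k$ telescopes to $(2\E h-\E h_3-\E h_4)/\varepsilon$. So $\sum p_k$ differs from $(2/\varepsilon)\E|f|$ by a computable real, and both tests have weight $\le_S\alpha$. Hence $\omega$ lies in only finitely many $A_k$. Being Schnorr random, it also lies in only finitely many $H_k\setminus G_k$. It thus lies in only finitely many $H_k$, which proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{realize}]
Let $\omega$ fail a free test $(A_i)$ of weight $\le_S\beta$. Dropping finitely many terms, assume that $\mu(A_i)\le1/2$. Split the spare coin into infinitely many coins. Set one aside, and use a new one for each random choice below.

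We first construct independent events $B_j$ with $\mu(B_j)=p_j$ such that $\omega$ lies in infinitely many of them. Choose dyadic rationals with
\[
2\mu(A_i)<b_i<2\mu(A_i)+2^{-i},\qquad p_j/2<p_j'<p_j.
\]
Apply Lemma \ref{schedule} to $(b_i)$ and $(p_j')$, obtaining $c$ and $(m_{ij})$. We have $\mu(A_i)<1-e^{-b_i}$. Taking the union of $A_i$ with a suitable independent event therefore gives an event $A_i'\supseteq A_i$ of measure exactly $1-e^{-b_i}$.

Let $\nu_i$ be the law of a finite vector of independent bits, indexed by the pairs $(j,r)$ with $m_{ij}>0$ and $1\le r\le c$, in which bit $(j,r)$ equals $1$ with probability $1-e^{-m_{ij}/c}$. The zero vector has probability $e^{-b_i}$. On $A_i'$, draw a vector $(\xi_{ijr})_{j,r}$ from $\nu_i$ conditioned to be nonzero. Outside $A_i'$, let this vector be zero. It then has law $\nu_i$, so all the bits $\xi_{ijr}$ are independent.

The events $B_{jr}=\{\xi_{ijr}=1\text{ for some }i\}$ are thus independent, and $\mu(B_{jr})\le\sum_im_{ij}/c<p_j$. Infinitely many of the vectors are nonzero at $\omega$, and each $j$ involves only finitely many $i$. So for some fixed $r$, $\omega$ lies in infinitely many $B_{jr}$. Enlarge each of the events $B_{1r},B_{2r},\dots$ by an independent event to obtain $B_j$ of measure $p_j$.

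Now draw $(X_k)_{k\in J_j}$ from $F^{J_j}$ conditioned on $E_j$ if $B_j$ occurs, and conditioned on the complement of $E_j$ otherwise. This is done by rejection sampling, which halts almost everywhere and hence at $\omega$. Draw the remaining $X_k$ independently from $F$. The result is an $F$-sample, independent of the coin set aside, whose $j$-th block at $\omega$ lies in $E_j$ whenever $\omega\in B_j$.
\end{proof}

\subsection{Comparing distributions}

By Theorem \ref{main}, comparing the strong laws of two distributions amounts to comparing two classes $\Ra(\alpha)$. We again state three lemmas and postpone their proofs.

\begin{lemma}\label{separate}
Let $b_k\in(0,1)$ be dyadic rationals with finite sum $\beta$, and let $\alpha$ be left-r.e.\ with $\beta\not\le_S\alpha$. There are a free test of clopen sets with $\mu(B_k)=b_k$ and a sequence $\omega\in\SR$ that fails it, while $\omega$ passes every independent test of weight $\le_S\alpha$.
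\end{lemma}

\begin{lemma}\label{cover}
Let $p_k$ be positive dyadic rationals with $\sum p_k\le1/2$.
\begin{enumerate}[noitemsep]
\item If $\sum p_k$ is Martin-L\"of random, there is a single independent test of clopen sets with $\mu(A_k)=p_k$ that is failed by every $\omega\notin\MLR$.
\item If $\sum p_k$ is not computable, there is a free test with $\mu(A_k)=p_k$ that is failed by some $\omega\in\CR$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{gap}
Some $\omega\in\SR\setminus\MLR$ passes every free test.
\end{lemma}

A coin $Y$ can be viewed as a measure-preserving map $2^\N\to2^\N$. If $Y$ is independent of some other coin, we call $Y(\omega)$ a \emph{proper factor} of $\omega$. Deleting a computable set of digits that is infinite and coinfinite is an example.

\begin{theorem}\label{structure}
Let $F$ and $G$ be admissible.
\begin{enumerate}[noitemsep]
\item $\SL(F)\subseteq\SL(G)$ if and only if $m(G)\le_Sm(F)$.
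\item $m(F)$ is computable if and only if $\SL(F)=\SR$, if and only if $\CR\subseteq\SL(F)$.
\item $m(F)$ is Martin-L\"of random if and only if $\SL(F)$ is the class of weakly random sequences all of whose proper factors are Martin-L\"of random.
\item $\MLR\subsetneq\SL(F)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\alpha=m(F)$, so that $\SL(F)=\Ra(\alpha)$. Part 1 follows from the definition of $\Ra$ and Lemma \ref{separate}. Part 2 follows from \eqref{sandwich} and Lemma \ref{cover}(2). Part 4 follows from \eqref{sandwich} and Lemma \ref{gap}.

For Part 3, let $\mathsf P$ be the class described there. Suppose that $\omega\notin\Ra(\alpha)$ is weakly random. Apply Lemma \ref{realize} to the uniform distribution on $\{0,1\}$, with sets $E_j$ whose probabilities are dyadic and have a sum Solovay equivalent to $\alpha$. We get a proper factor of $\omega$ that lies in infinitely many $E_j$, and so is not Martin-L\"of random. Thus $\mathsf P\subseteq\Ra(\alpha)$ for every $\alpha$.

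Now let $\alpha$ be Martin-L\"of random, let $\omega\in\Ra(\alpha)$, and let $Y(\omega)$ be a proper factor. Take a test $(A_k)$ as in Lemma \ref{cover}(1). Then $(Y^{-1}A_k)$ is a free test of weight $\le_S\alpha$. So $Y(\omega)$ passes $(A_k)$ and is Martin-L\"of random. Hence $\Ra(\alpha)=\mathsf P$ for the greatest degree. By Part 1, this holds for no other degree.
\end{proof}

Parts 3 and 4 give a sequence outside $\MLR$ all of whose proper factors are in $\MLR$. For factors obtained by deleting digits, such a sequence was found by Merkle, Miller, Nies, Reimann and Stephan \cite{MMNRS}.

We now give the three proofs. The first uses independent sets in the way they are used to study lowness notions in \cite{KMS,BM}.

\begin{proof}[Proof of Lemma \ref{separate}]
Let the $B_k$ be clopen sets of measure $b_k$ that depend on consecutive disjoint blocks of even-indexed digits. The odd-indexed digits are a spare coin.

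Call an effectively closed set $C$ \emph{good} if $\mu(C)>0$ and $1-\mu(C)\le_S\alpha$. If two effectively open sets have measures $\le_S\alpha$, then so does their union, since its approximation error is at most the sum of their errors. Let $C$ be good. We can shrink it in two ways.

First, let $(A_j)$ be an independent test of weight $\le_S\alpha$, and choose $N$ with $\sum_{j\ge N}\mu(A_j)<\mu(C)$. The measure of $\bigcup_{j\ge N}A_j$ is the sum of a computable series with terms at most $\mu(A_j)$. Hence $C\setminus\bigcup_{j\ge N}A_j$ is good.

Second, for every $N$ there is $k>N$ such that $C\cap B_k$ is good. Otherwise $\mu(C\cap B_k)=0$ for all $k>N$. Write $C=\bigcap C_s$ for a computable decreasing sequence of clopen sets. Compute $g(s)\ge N$ such that the $B_k$ with $k>g(s)$ use none of the digits on which $C_s$ depends. By independence,
\[
\mu(C)\le\mu(C_s)\prod_{k>g(s)}(1-b_k),\qquad\text{so}\qquad
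\sum_{k>g(s)}b_k\le\log\frac{\mu(C_s)}{\mu(C)}\le\frac{\mu(C_s)-\mu(C)}{\mu(C)}.
\]
This gives $\beta\le_S1-\mu(C)\le_S\alpha$, a contradiction.

There are only countably many tests. Starting from $2^\N$, alternate the two operations so that every test of weight $\le_S\alpha$ and every $N$ is treated. By compactness, the resulting sets have a common point $\omega$. It is Schnorr random by Lemma \ref{schnorr}.
\end{proof}

Lemma \ref{cover}(1) is related to the characterization of $\MLR$ by martingale processes \cite{MMS}. Here the bets must in addition be independent and have prescribed odds.

\begin{proof}[Proof of Lemma \ref{cover}]
For $t\ge0$, let $w_t$ be the largest integer power of $2$ not exceeding $\frac12p_1\cdots p_t$. Both parts use the following claim.

\emph{Claim.} Let $(D_{tk})_{t,k\ge1}$ be a computable array of clopen sets. Suppose that for each $k$ only finitely many $D_{tk}$ are nonempty, that their list can be computed, and that
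\begin{equation}\label{budget}
\sum_t\mu(D_{tk})/w_t\le p_k.
\end{equation}
Then some independent test of clopen sets with $\mu(A_k)=p_k$ is failed by every sequence that lies in $\bigcup_kD_{tk}$ for infinitely many $t$.

To prove the claim, suppose that $A_1,\dots,A_{k-1}$ have been built, and let $C$ be a cell of the partition they generate. Let $\ell(C)$ be the largest $i<k$ with $C\subseteq A_i$, or $0$ if there is none. Since $\prod(1-p_i)\ge1/2$, we have $\mu(C)\ge w_{\ell(C)}$. Define $G_k$ by
\[
G_k\cap C=C\cap\bigcup_{t\ge\ell(C)}D_{tk}\qquad\text{for each cell }C.
\]
As $w_t$ decreases, \eqref{budget} gives $\mu(G_k\cap C)\le w_{\ell(C)}p_k\le p_k\mu(C)$. Choose $A_k\supseteq G_k$ by the extension step, omitting the set $Y$.

Suppose that $\omega$ lies in $\bigcup_kD_{tk}$ for infinitely many $t$ but passes the test. Let $\ell$ be the last index with $\omega\in A_\ell$, or $0$ if there is none. Only finitely many $D_{tk}$ with $k\le\ell$ are nonempty. So $\omega\in D_{tk}$ for some $t\ge\ell$ and $k>\ell$. Then $\omega\in G_k\subseteq A_k$, a contradiction.

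\emph{Part 1.} Compute $n(t)$ with $2^{-n(t)}\le4^{-t}w_t$, and write each $U_{n(t)}$, $t\ge1$, as a disjoint union of cylinders. List all these cylinders as $[\tau_i]$, with $[\tau_i]$ coming from $U_{n(t_i)}$. Put $b_i=2^{t_i}\mu([\tau_i])/w_{t_i}$. Then $\sum b_i\le1$, and $\sum b_i\le_S\sum p_k$ because the latter sum has the greatest degree.

Take $c$ and $(m_{ik})$ from Lemma \ref{schedule}. Cut $[\tau_i]$ into clopen pieces, the $k$-th having measure $m_{ik}2^{-t_i}w_{t_i}$. If $2^t\ge c$, let $D_{tk}$ be the union of the $k$-th pieces of the cylinders with $t_i=t$. Otherwise let $D_{tk}$ be empty. Then \eqref{budget} holds, and $\bigcup_kD_{tk}=U_{n(t)}$ for all large $t$. The claim applies.

\emph{Part 2.} Let the integers $t\ge1$ code all pairs $(d,\tau)$, each infinitely often, where $d$ is a partial computable rational-valued function on strings and $\tau$ is a string. For each $t$, compute $n_t\ge|\tau|$ with $2^{-n_t}\le4^{-t}w_t$. Wait for a stage $s_t\ge t$ at which $d$ has converged on all strings of length at most $2n_t$.

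If this stage comes, extend $\tau$ to a string $\rho_t$ of length $2n_t$, always choosing a next digit that minimizes $d$. Let $\rho_t'$ consist of the $n_t$ even-indexed digits of $\rho_t$. For $k=s_t+1,s_t+2,\dots$, let $D_{tk}$ be a new piece of $[\rho_t']$ of measure $2^{-t}w_tp_k$, or the whole remainder if that is smaller. All other $D_{tk}$ are empty. Then \eqref{budget} holds, and $D_{tk}$ is empty for $t\ge k$.

Call $t$ \emph{complete} if finitely many of these pieces exhaust $[\rho_t']$. If $s_t$ exists and $t$ is not complete, then $\sum_{k>s_t}p_k\le2^{-t}$. Since $\sum p_k$ is not computable, every pair $(d,\tau)$ with $d$ total has arbitrarily large complete codes.

List, noneffectively, all computable positive rational-valued martingales $d_1,d_2,\dots$. We choose strings $\tau_i$ and rationals $\delta_i>0$ such that $M_i=\sum_{j\le i}\delta_jd_j$ satisfies $M_i(\tau_i)<1$. Start with $\tau_1$ empty and $\delta_1$ small. Given $M_i$ and $\tau_i$, take a complete code $t>i$ of this pair and put $\tau_{i+1}=\rho_t$. The martingale $M_i$ does not increase along this extension, so a small enough $\delta_{i+1}$ preserves the inequality.

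Let $\omega$ be the limit of the $\tau_i$. On prefixes of $\omega$ extending $\tau_i$ we have $d_i<1/\delta_i$, so $\omega\in\CR$. The sequence of even-indexed digits of $\omega$ fails the test given by the claim. Applied to the even-indexed digits, this test is free.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gap}]
Consider closed sets of positive measure of the form
\[
C=D\setminus\bigcup_{e=1}^m\bigcup_jA_j^e,
\]
where $D$ is clopen, $m\ge1$, and each $(A_j^e)_j$ is a free test with a spare coin $Y^e$. We show that $\mu(C\cap U_n)>0$ for every $n$.

Let $\Lambda$ be the total weight of these $m$ tests, and fix a rational $\delta$ with $0<\delta<\mu(C)$. Let $C_t$ be the event that $D$ occurs and no $A_j^e$ with $j\le t$ occurs. For a given $r$, an \emph{$r$-cell} is an event that prescribes the first $r$ bits of each of $Y^1,\dots,Y^m$. There are $2^{rm}$ such cells. Since $Y^e$ is independent of $A_j^e$, every $r$-cell $W$ satisfies
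\begin{equation}\label{cell}
\mu(W)\le2^{-r},\qquad\mu(A_j^e\cap W)\le2^{-r}\mu(A_j^e).
\end{equation}

We enumerate an open set $V_r$ in rounds, starting with $t_0=0$. In round $i$, find an $r$-cell $W$ such that $G_i=C_{t_i}\cap W$ has measure greater than $\delta2^{-rm}$, and add $G_i$ to $V_r$. Then search for $t_{i+1}>t_i$ with $\mu(G_i\cap C_{t_{i+1}})<\mu(G_i)/2$. If one is found, start the next round. In that case, \eqref{cell} gives
\[
\mu(G_i)\le2^{1-r}\sum_{e=1}^m\ \sum_{t_i<j\le t_{i+1}}\mu(A_j^e).
\]
The measures $\mu(G_i)$ of the finished rounds therefore sum to at most $2^{1-r}\Lambda$, so only finitely many rounds finish. The set $G$ of the last round satisfies $\mu(G\cap C)\ge\mu(G)/2>0$ and $\mu(G)\le2^{-r}$. Thus
\[
\mu(V_r\cap C)>0,\qquad\mu(V_r)\le(2\Lambda+1)2^{-r}.
\]
The construction is uniform in $r$, so after a shift of the index $(V_r)$ is a Martin-L\"of test. Each $U_n$ contains some $V_r$, and hence $\mu(C\cap U_n)>0$.

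We can therefore shrink $C$, keeping its form and its positive measure, by intersecting it with a cylinder contained in $U_n$. We can also remove a sufficiently late tail of any further free test. Alternate these steps over all $n$ and all free tests. Compactness gives an $\omega\in\bigcap U_n$ that passes every free test. It is Schnorr random by Lemma \ref{schnorr}.
\end{proof}

\subsection{Alternative versions}

Theorem \ref{structure} shows that the i.i.d.\ strong law never forces Martin-L\"of randomness. This changes when the variables need not have the same distribution. We now use the setting of \cite{VM}, where variables are \emph{total}, that is, defined on all of $2^\N$. Their means are then uniformly computable, so nothing is lost by centering them.

Let $v=(v_k)$ be a computable sequence of positive reals with $\gamma=\sum v_k/k^2<\infty$. Let $\Ko(v)$ be the class of all $\omega$ such that $\frac1n\sum_{k\le n}X_k(\omega)\to0$ for every sequence of independent total variables with $\E X_k=0$ and $\E X_k^2=v_k$.

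\begin{theorem}\label{variance}
For $v$ and $\gamma$ as above, $\MLR\subseteq\Ko(v)\subseteq\SR$. Moreover:
\begin{enumerate}[noitemsep]
\item $\Ko(v)=\SR$ if and only if $\gamma$ is computable.
\item $\Ko(v)=\MLR$ if and only if $\gamma$ is Martin-L\"of random. In that case, a single such sequence $(X_k)$ has averages tending to $0$ at the Martin-L\"of random sequences and nowhere else.
\end{enumerate}
\end{theorem}

\begin{proof}
We make two observations.

(a) \emph{A weakly random $\omega\notin\Ko(v)$ fails an independent test of weight $\le_S\gamma$.} Let $(X_k)$ witness that $\omega\notin\Ko(v)$, and put
\[
Z_j=2^{-j}\max_{2^j<n\le2^{j+1}}\Big|\sum_{2^j<k\le n}X_k\Big|.
\]
If $Z_j(\omega)$ tended to $0$, so would the averages. Hence for some rational $\varepsilon>0$ we have $Z_j(\omega)>2\varepsilon$ infinitely often. For thresholds $s_j\in(\varepsilon,2\varepsilon)$, the events $\{Z_j>s_j\}$ are independent. By Kolmogorov's maximal inequality, their measures are at most $4\varepsilon^{-2}\sum_{2^j<k\le2^{j+1}}v_k/k^2$.

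(b) Fix a rational $c\in(0,1]$ with $c\gamma\le1/2$, and dyadic $p_k$ between $cv_k/(2k^2)$ and $cv_k/k^2$. Then $\sum p_k$ is Solovay equivalent to $\gamma$. \emph{A sequence that fails an independent test of clopen sets with $\mu(A_k)=p_k$ is not in $\Ko(v)$.} Indeed, the variables
\[
X_k=(1_{A_k}-p_k)\sqrt{\frac{v_k}{p_k(1-p_k)}}
\]
are total and independent, with mean $0$ and variance $v_k$. On $A_k$ we have $X_k\ge k/\sqrt2$.

By (a), $\MLR\subseteq\Ko(v)$, and $\SR\subseteq\Ko(v)$ if $\gamma$ is computable. By (b) and Lemma \ref{schnorr}, $\Ko(v)\subseteq\SR$. If $\gamma$ is not computable, apply Lemma \ref{separate} with $b_k=p_k$ and $\alpha=1$. By (b), it gives a sequence in $\SR\setminus\Ko(v)$. This proves Part 1.

If $\gamma$ is Martin-L\"of random, Lemma \ref{cover}(1) and (b) give the single sequence $(X_k)$. If it is not, apply Lemma \ref{separate} with $\alpha=\gamma$ and with $\beta$ Martin-L\"of random. The resulting $\omega$ is not in $\MLR$, and it lies in $\Ko(v)$ by (a).
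\end{proof}

This settles the question in \cite{VM}. For Martin-L\"of random sequences, neither effectivity assumption is needed. For Schnorr random sequences, effective convergence of the means is not needed, but computability of $\gamma$ is necessary for every sequence of positive variances. We leave open whether $\Ko(v)$ depends only on the Solovay degree of $\gamma$ when that degree is intermediate.

\section{The almost sure central limit theorem and the iterated logarithm}\label{clt_section}

In this section, $F$ is admissible with finite variance $\sigma^2$. Its mean is then computable, since $\int_{|t|>L}|t|\,dF=O(1/L)$, so we may assume that the mean is $0$. For an $F$-sample, put $S_n=X_1+\dots+X_n$ and $b_n=\sqrt{2n\log\log n}$. With $\Phi$ the standard normal distribution function, the two laws read
\begin{gather}
\frac1{\log n}\sum_{k\le n}\frac1k\,1\big\{S_k(\omega)\le t\sqrt k\big\}\to\Phi(t/\sigma)\qquad\text{for all }t\in\R,\label{asclt}\\
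\limsup_nS_n(\omega)/b_n=\sigma,\qquad\liminf_nS_n(\omega)/b_n=-\sigma.\label{lil}
\end{gather}
The variance can have any left-r.e.\ Solovay degree, so one might expect a second hierarchy. There is none.

\begin{theorem}\label{clt}
Let $F$ be admissible, with mean $0$ and finite variance. For weakly random $\omega$, the following are equivalent.
\begin{enumerate}[noitemsep]
\item $\omega$ is Schnorr random.
\item The law \eqref{asclt} holds for every $F$-sample.
\item The law \eqref{lil} holds for every $F$-sample.
\end{enumerate}
\end{theorem}

We use the Fuk--Nagaev inequality in the following form \cite{EL}. For each $\delta>0$ there is a constant $C_\delta$ such that, for independent centered $Z_1,\dots,Z_n$ with $\sum\E Z_i^2\le B$ and for $t>0$,
\begin{equation}\label{fn}
\mu\Big(\max_{k\le n}\Big|\sum_{i\le k}Z_i\Big|\ge2\sqrt B+t\Big)\le2\exp\Big(-\frac{t^2}{(2+\delta)B}\Big)+\frac{C_\delta}{t^3}\sum_{i\le n}\E|Z_i|^3.
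\end{equation}

\begin{proof}[Proof of Theorem \ref{clt}]
$1\Rightarrow2$. We follow the second-moment argument used for total variables in \cite{VM}. Let $\varphi$ be a compactly supported continuous piecewise linear function with rational data. Put
\[
\xi_k=\varphi(S_k/\sqrt k)-\E\varphi(S_k/\sqrt k),\qquad T_n=\frac1{\log n}\sum_{k\le n}\frac{\xi_k}k.
\]
For $k\le l$, the variable $\varphi((S_l-S_k)/\sqrt l)$ is independent of $\xi_k$ and differs from $\varphi(S_l/\sqrt l)$ by $O(|S_k|/\sqrt l)$. Hence $|\E\xi_k\xi_l|=O(\sqrt{k/l})$, and summing gives $\E T_n^2=O(1/\log n)$.

Let $n_j=2^{j^2}$ and fix a rational $\varepsilon>0$. The events that $|T_{n_j}|$ exceeds a threshold in $(\varepsilon,2\varepsilon)$ have measures $O(j^{-2})$, so the sum of their measures is computable. Thus $T_{n_j}(\omega)\to0$. Since the $\xi_k$ are bounded and $\log n_{j+1}/\log n_j\to1$, we get $T_n(\omega)\to0$. By the classical CLT, $\E\varphi(S_k/\sqrt k)\to\int\varphi(\sigma t)\,d\Phi(t)$. The functions $\varphi$ determine weak convergence to a probability measure, so \eqref{asclt} follows.

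$1\Rightarrow3$. Fix rationals $s>s'>\sigma$ and $\lambda>1$. For large $j$, put $n_j=\lceil\lambda^j\rceil$, $c_j=b_{n_j}$ and
\[
r_j=n_j\,\E\min\big(1,|X_1|^3/c_j^3\big).
\]
Let $X_k'$ be $X_k$ clipped to $[-c_j,c_j]$. The probability that $X_k'\ne X_k$ for some $k\le n_j$ is at most $r_j$. Also,
\[
n_j|\E X_1'|\le n_j\sigma^2/c_j=o(c_j),\qquad\sigma\sqrt{n_j}=o(c_j),\qquad n_j\E|X_1'-\E X_1'|^3\le8c_j^3r_j.
\]
Apply \eqref{fn} to the variables $X_k'-\E X_k'$, with $B=n_j\sigma^2$ and $t=s'c_j$. Choose $\delta$ so that $\rho=2s'^2/((2+\delta)\sigma^2)>1$. We obtain
\begin{equation}\label{lilbound}
\mu\Big(\max_{n\le n_j}|S_n|>sc_j\Big)=O(j^{-\rho}+r_j).
\end{equation}
The $c_j$ grow geometrically, so $\sum_j\min(c_j^2,|y|^3/c_j)=O(y^2)$ uniformly in $y$. Since $n_j=c_j^2/(2\log\log n_j)$, it follows that
\[
\sum_{j>l}r_j\le\frac1{2\log\log n_l}\,\E\sum_{j>l}\min\big(c_j^2,|X_1|^3/c_j\big)=O\Big(\frac1{\log l}\Big).
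\]
This tail bound is effective whether or not $\sigma^2$ is computable. Replace $sc_j$ in \eqref{lilbound} by a threshold in $(sc_j,sc_j+1)$. The measures of the resulting events have a computable sum, so $\omega$ lies in only finitely many of them. Hence $\limsup|S_n(\omega)|/b_n\le s\sqrt\lambda$. Letting $s\downarrow\sigma$ and $\lambda\downarrow1$ gives $\limsup|S_n(\omega)|/b_n\le\sigma$.

For the opposite bounds, fix a rational $s<\sigma$ and an integer $N$. The set on which the computation confirms that $S_n>sb_n$ for some $n>N$ is effectively open. It has measure $1$ by the classical Hartman--Wintner LIL, so it contains $\omega$. The same holds for $-S_n$. This proves \eqref{lil}.

$2\Rightarrow1$ and $3\Rightarrow1$. Suppose that $\omega$ is weakly random but not Schnorr random. Take a computable $u>0$ that is not an atom of $F$ and satisfies $F((u,\infty))>0$. Set
\[
n_j=2^{j!},\qquad J_j=(n_j,n_{j+1}]\cap\N,\qquad E_j=\Big\{\min_{k\in J_j}y_k>u\Big\}.
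\]
By \eqref{sandwich} and Lemma \ref{realize}, there is an $F$-sample such that, for infinitely many $j$, we have $X_k(\omega)>u$ throughout $J_j$. For these $j$,
\[
S_{n_{j+1}}(\omega)-S_{n_j}(\omega)\ge u\,n_{j+1}/2,
\]
which contradicts \eqref{lil}.

For the same $j$, each dyadic range $(K,2K]$ in $J_j$ contains at most $1+2\sqrt{2K}/u$ indices $k$ with $|S_k(\omega)|\le\sqrt k$. The sum of $1/k$ over all such indices in $J_j$ is therefore $O(1)$. Thus, along these $j$,
\[
\frac1{\log n_{j+1}}\sum_{k\le n_{j+1}}\frac1k\,1\big\{|S_k(\omega)|\le\sqrt k\big\}\le\frac{\log n_j+O(1)}{\log n_{j+1}}\to0,
\]
which contradicts \eqref{asclt}.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AGT} J. Avigad, P. Gerhardy and H. Towsner, Local stability of ergodic averages, \emph{Trans. Amer. Math. Soc.} 362 (2010).
\bibitem{BDHMS} L. Bienvenu, A. Day, M. Hoyrup, I. Mezhirov and A. Shen, A constructive version of Birkhoff's ergodic theorem for Martin-L\"of random points, \emph{Inform. and Comput.} 210 (2012).
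\bibitem{BDMN} L. Bienvenu, R. Downey, W. Merkle and A. Nies, Solovay functions and their applications in algorithmic randomness, arXiv:1603.08351.
\bibitem{BM} L. Bienvenu and J. S. Miller, Randomness and lowness notions via open covers, \emph{Ann. Pure Appl. Logic} 163 (2012).
\bibitem{BS} L. Bienvenu and A. Shen, Random semicomputable reals revisited, arXiv:1110.5028.
\bibitem{DH} R. Downey and D. Hirschfeldt, \emph{Algorithmic Randomness and Complexity}, Springer, 2010.
\bibitem{EL} U. Einmahl and D. Li, Characterization of LIL behavior in Banach space, \emph{Trans. Amer. Math. Soc.} 360 (2008).
\bibitem{FGMN} J. Franklin, N. Greenberg, J. S. Miller and K. M. Ng, Martin-L\"of random points satisfy Birkhoff's ergodic theorem for effectively closed sets, \emph{Proc. Amer. Math. Soc.} 140 (2012).
\bibitem{FT} J. Franklin and H. Towsner, Randomness and non-ergodic systems, \emph{Mosc. Math. J.} 14 (2014).
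\bibitem{GHR} P. G\'acs, M. Hoyrup and C. Rojas, Randomness on computable probability spaces: a dynamical point of view, \emph{Theory Comput. Syst.} 48 (2011). Numbering follows arXiv:0902.1939.
\bibitem{KMS} B. Kjos-Hanssen, J. S. Miller and R. Solomon, Lowness notions, measure and domination, \emph{J. London Math. Soc.} 85 (2012).
\bibitem{KS} A. Ku\v{c}era and T. Slaman, Randomness and recursive enumerability, \emph{SIAM J. Comput.} 31 (2001).
\bibitem{MMS} W. Merkle, N. Mihailovi\'c and T. Slaman, Some results on effective randomness, \emph{Theory Comput. Syst.} 39 (2006).
\bibitem{MMNRS} W. Merkle, J. S. Miller, A. Nies, J. Reimann and F. Stephan, Kolmogorov--Loveland randomness and stochasticity, \emph{Ann. Pure Appl. Logic} 138 (2006).
\bibitem{Rute} J. Rute, On the close interaction between algorithmic randomness and constructive/computable measure theory, arXiv:1812.03375.
\bibitem{Schnorr} C. P. Schnorr, \emph{Zuf\"alligkeit und Wahrscheinlichkeit}, Lecture Notes in Math. 218, Springer, 1971.
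\bibitem{Ville} J. Ville, \emph{\'Etude critique de la notion de collectif}, Gauthier-Villars, 1939.
\bibitem{VM} A. Vuerinckx and Y. Moreau, Central limit theorems for Martin-L\"of random numbers, arXiv:2003.14025.
\end{thebibliography}

\end{document}
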